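# The Price of Weak Stability in Transductive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how stable an accurate transductive algorithm can be. An algorithm trained on $m$ labels has *stability constant* $K$ if a random exchange of a training point and a test point moves a random test prediction by at most $K/m$ on average. We show that competing with a $d$-dimensional linear space under the squared loss then requires $\exp(\Omega(d/K^2))$ labels in the worst case, whatever the algorithm. For $3\le K\le\sqrt d$ we construct an algorithm that needs only $\exp(O(d\ln K/K^2))$ labels on every full sample. For classification with VC dimension $d$, excess error $\epsilon$ and polynomially many labels, the optimal constant is $\Theta(\sqrt d/\epsilon)$. We also show that on each individual full sample, the optimal constant for the squared loss is approximated by a convex program that uses no labels.

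## 1 Introduction

A transductive learner receives a full sample of unlabeled points and the labels of a random $m$-subset, and predicts the remaining labels [23]. El-Yaniv and Pechyony [12] bounded its error in terms of its sensitivity to exchanges of training and test points. They found that useful algorithms do not attain *uniform* stability $O(1/m)$. They therefore introduced *weak* stability, which constrains only most exchanges and most points, and observed that a graph-based algorithm can be both accurate and weakly stable. This leaves open how much the relaxation achieves. Which learning problems have accurate algorithms with weak stability $O(1/m)$, and how many labels do these algorithms need?

Here we study this question for the mean change of a prediction, which we write as $K/m$. The conditions under which [12] obtain their best rate imply $K=O(1)$. Nearest neighbor rules have $K=O(1)$ in every dimension, but they suffer from the curse of dimensionality. We show that this defect is forced by their stability. There is a logistic model in $\mathbb R^d$ in which a halfspace errs on 1% of the points, while every algorithm with $K=o(\sqrt{d/\ln m})$ has error $1/2-o(1)$.

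Our main result (Theorem 5) gives the whole trade-off for linear prediction under the squared loss. The number of labels needed at stability constant $K$ is exponential in $d/K^2$, up to a factor $\ln K$ in the exponent. It is polynomial in $d$ exactly when $K=\Omega(\sqrt d)$. The upper bound assumes nothing about the geometry of the full sample or about its labels. It is obtained by replacing the least squares projection with an entrywise product of two polynomial kernels.

We also show that on any given full sample, an accurate and stable algorithm can be replaced by a *linear* one that is nearly as accurate and as stable. Thus the best attainable stability can be approximated before any label is seen. Finally, for classes of VC dimension $d$ and polynomial sample sizes we find the optimal constant $\Theta(\sqrt d/\epsilon)$. The corresponding constant for uniform stability is about $d/\epsilon$, so the relaxation gains a square root of the dimension and no more.

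## 2 Related Work

The mean change of a prediction was used by Devroye and Wagner [9] to analyze local rules, and is known in induction as hypothesis stability [2]. Almost-everywhere notions were developed in [19] and, for transduction, in [12]. Most later work asks what stability implies; sharp bounds for uniform stability appear in [3, 21].

Less is known about what stability costs. Dagan and Feldman [7] showed that in induction the optimal uniform stability for VC dimension $d$ and excess error $\epsilon$ is $d/(\epsilon m)$, up to logarithmic factors. Soloff, Barber and Willett [22] proved that bagging makes any bounded algorithm stable on average. The upper bound in Sec. 6.3 is an application of their argument. The closest work is that of Chakraborty, Luo and Barber [5], who derive trade-offs between accuracy and average-case stability for estimating a prescribed parameter. Here the algorithm may output arbitrary predictions, and our construction uses this freedom to trade labels for stability. Structure theorems for Boolean functions of small total influence [14, 16] also suggest that stable classifiers are local, but they do not concern the number of labels needed to learn.

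Several of our tools have well-known relatives. Gaussian integration by parts is used in a similar way in lower bounds for private estimation [4]. Near-optimality of linear estimators is classical in the absence of a stability constraint [11], and truncated Gaussian rounding appears in [6]. A linear precursor of our lower bound is the exponential rank bound of Figiel, Johnson and Schechtman [13] for bounded operators on $L_1$ that fix a Euclidean subspace. Our construction is modeled on the de la Vallée Poussin kernel, a product of two Dirichlet kernels. It uses Forster's transform [15], in the decomposed form of [10], and tensor powers as in Alon's rank bound [1].

## 3 Problem Setup and Preliminaries

We identify the full sample with $\{1,\dots,N\}$, where $N=m+u$ and $u\ge2$. Its labels form a vector $y\in\{\pm1\}^N$. The training set $S$ is a uniformly random $m$-subset. An algorithm $\mathcal A$ sees the unlabeled full sample, the set $S$ and the labels on $S$. It outputs a soft classification $\mathcal A_S(x)\in[-1,1]$ for each $x\notin S$. With $x$ uniform outside $S$, its *error* and *squared loss* are

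$$R(\mathcal A,y)\triangleq\mathbf E\,\frac{1-y_x\mathcal A_S(x)}2,\qquad Q(\mathcal A,y)\triangleq\mathbf E\,(y_x-\mathcal A_S(x))^2 .$$

For hard classifications, $R$ is the expected 0/1 test error. For $i\in S$ and $j\notin S$, let $S^{ij}\triangleq(S\setminus\{i\})\cup\{j\}$.

**Definition 1 (Stability Constant).** *Let $i$ be uniform in $S$, and let $(j,x)$ be a uniform pair of distinct points outside $S$. Set*

$$K(\mathcal A,y)\triangleq m\,\mathbf E\,|\mathcal A_S(x)-\mathcal A_{S^{ij}}(x)|,\qquad K(\mathcal A)\triangleq\max_yK(\mathcal A,y).$$

Weak transductive stability [12, Definition 3] requires, among other things, that all but a $\delta_1^b$-fraction of the exchanges move all but a $\delta_1^a$-fraction of the predictions by at most $\beta_1$. This gives

$$K(\mathcal A,y)\le m\left(\beta_1+2\delta_1^a\,\frac N{u-1}+2\delta_1^b\right),$$

which is $O(1)$ for the rates considered there. Hence our lower bounds apply to that notion. They also apply to randomized algorithms, since averaging over the internal randomness preserves $R$ and does not increase $Q$ or $K$.

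For $g\in\mathbb R^N$ let $\|g\|^2\triangleq\frac1N\sum_xg_x^2$. The ordinary Euclidean norm is denoted by $|\cdot|$. For an $N\times N$ matrix $P$ let $\|P\|_1\triangleq\frac1N\sum_{x,z}|P_{xz}|$ and $\|P\|_F^2\triangleq\sum_{x,z}P_{xz}^2$.

**Definition 2 (Regret and Excess Error).** *A smoother is a symmetric matrix $T$ with $0\preceq T\preceq I$. The regret of $\mathcal A$ with respect to $T$ is $\max_y\{Q(\mathcal A,y)-\|y-Ty\|^2\}$. The regret with respect to a linear space $\mathcal F\subseteq\mathbb R^N$ is the regret with respect to the orthogonal projection on $\mathcal F$. The excess error with respect to a class $\mathcal H\subseteq\{\pm1\}^N$ is*

$$\max_y\Big\{R(\mathcal A,y)-\min_{h\in\mathcal H}\tfrac1N\,\#\{x:h_x\ne y_x\}\Big\}.$$

For example, $\mathcal F$ may be spanned by $d$ features or by $d$ eigenvectors of a graph Laplacian. The matrix of the consistency method [24], which is studied in [12], is a multiple of a smoother.

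We need two standard facts. The first is Gaussian integration by parts: if $w$ is a standard Gaussian vector and $h$ is Lipschitz, then $\mathbf E[w\,h(w)]=\mathbf E\nabla h(w)$. Consequently, the orthogonal projection of $h$ on the linear functions of $w$ is $\langle w,\mathbf E\nabla h\rangle$.

The second concerns nearly orthogonal vectors. Let $\rho(d,n)$ be the least $\rho\ge0$ for which there are $n$ unit vectors in $\mathbb R^d$ with all pairwise inner products in $[-\rho,\rho]$.

**Lemma 1.** *We have $\rho(d,n)\le2\sqrt{(\ln n)/d}$. If $d\ge4$, $s\ge1$ is an integer and $n\le(d/4)^s$, then $\rho(d,n)\le2s/\sqrt d$.*

**Proof:** For the first bound, draw the vectors uniformly from $\{\pm d^{-1/2}\}^d$ and apply Hoeffding's inequality and a union bound.

For the second, take a prime $p\in[d/4,d/2]$. The bound is trivial unless $s<p$. To each of the $p^s$ polynomials $q$ over $\mathbb F_p$ of degree at most $s$ with $q(0)=0$, assign the vector $p^{-1/2}(e^{2\pi\mathrm i\,q(t)/p})_{t\in\mathbb F_p}$ in $\mathbb C^p\cong\mathbb R^{2p}$. By Weil's bound [20, Theorem 5.38], $|\sum_te^{2\pi\mathrm i\,q(t)/p}|\le(\deg q-1)\sqrt p$ whenever $1\le\deg q<p$. So the inner products are at most $s/\sqrt p\le2s/\sqrt d$ in absolute value. $\square$

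## 4 Linearization of Stable Algorithms

We examine an algorithm by running it on random labelings of the following kind.

**Definition 3 (Gaussian Labeling).** *Let $v_1,\dots,v_N$ be unit vectors in a Euclidean space. Let $\phi:\mathbb R\to(-1,1)$ be continuous and piecewise smooth, with $|\phi'|\le b(1-\phi^2)$. Draw a standard Gaussian vector $w$, and set $g_x\triangleq\langle w,v_x\rangle$ and $\eta_x\triangleq\phi(g_x)$. Given $w$, draw the labels $y_x$ independently with means $\eta_x$.*

Let $f_x$ and $V_x$ be the conditional mean and variance of $\mathcal A_S(x)$ given $w$, where $S$ is uniform among the $m$-subsets that avoid $x$. Then $f_x$ is a multilinear polynomial in $\eta$. Let $J_{xz}\triangleq\phi'(g_z)\,\partial f_x/\partial\eta_z$. Thus $J_{xx}=0$ and, almost surely, $\nabla_wf_x=\sum_zJ_{xz}v_z$. We abbreviate $K(w)\triangleq\mathbf E[K(\mathcal A,y)\mid w]$.

**Lemma 2.** *Almost surely,*

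$$\|J\|_1\le2bK(w),\qquad\text{and}\qquad\sum_zJ_{xz}^2\le\frac{b^2m}{N-1}\,V_x\ \text{ for every }x.\tag{1}$$

**Proof:** All expectations in this proof are conditional on $w$. Let $D_z$ be half the difference between the values of $\mathcal A_S(x)$ at $y_z=1$ and at $y_z=-1$. It vanishes unless $z\in S$, and $J_{xz}=\phi'(g_z)\,\mathbf ED_z$.

Fix $S,i,j,x$ and all labels except $y_i$. Let $\delta_\pm$ be the value of $|\mathcal A_S(x)-\mathcal A_{S^{ij}}(x)|$ at $y_i=\pm1$. Since $\mathcal A_{S^{ij}}(x)$ does not depend on $y_i$, we have $2|D_i|\le\delta_++\delta_-$. Therefore

$$(1-\eta_i^2)|D_i|\le(1+\eta_i)\delta_++(1-\eta_i)\delta_-=2\,\mathbf E_{y_i}|\mathcal A_S(x)-\mathcal A_{S^{ij}}(x)| .$$

Summing over $i\in S$ and averaging over everything else gives the first inequality.

Now fix $x$ and let $p=m/(N-1)$. The variables $\zeta_z=\mathbf 1\{z\in S\}(y_z-\eta_z)$, $z\ne x$, are centered and orthogonal. They satisfy $\mathbf E\zeta_z^2=p(1-\eta_z^2)$ and $\mathbf E[\mathcal A_S(x)\zeta_z]=(1-\eta_z^2)\mathbf ED_z$. By Bessel's inequality,

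$$pV_x\ge\sum_z(1-\eta_z^2)(\mathbf ED_z)^2\ge b^{-2}\sum_zJ_{xz}^2.\qquad\square$$

A matrix $P$ with zero diagonal defines a *linear algorithm* $\mathcal L_P$. Its prediction at $x$ is $\frac{N-1}m\sum_{i\in S}P_{xi}y_i$, clipped to $[-1,1]$.

Let $\mathcal C$ be the set of positive semidefinite $N\times N$ matrices with unit diagonal. For $C\in\mathcal C$ and $g\sim N(0,C)$, let

$$\mathrm{bias}_C(P)\triangleq\mathbf E\|g-Pg\|^2=\tfrac1N\,\mathrm{tr}\big((I-P)C(I-P)^\top\big).$$

Given a smoother $T$, set

$$\Delta_C(P)\triangleq\mathrm{bias}_C(P)-\mathrm{bias}_C(T)+\frac{\|P\|_F^2}m,\qquad\Delta(P)\triangleq\max_{C\in\mathcal C}\Delta_C(P).$$

**Theorem 1.** *Let $T$ be any smoother.*

*(a) If $P$ has zero diagonal, then $\mathcal L_P$ has regret at most $\Delta(P)$, and $K(\mathcal L_P)\le2\|P\|_1$.*

*(b) If an algorithm $\mathcal A$ has regret at most $\epsilon\in(0,1/10]$, then some $P$ with zero diagonal satisfies $\|P\|_1\le3K(\mathcal A)$ and $\Delta(P)\le10\,\epsilon\ln(1/\epsilon)$.*

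**Proof:** (a) Clipping increases neither losses nor differences, so we ignore it. Given $x$, the prediction has mean $(Py)_x$ and variance at most $\frac{N-1}m\sum_zP_{xz}^2$. Hence $Q(\mathcal L_P,y)\le\|y-Py\|^2+\|P\|_F^2/m$, and taking $C=yy^\top$ bounds the regret. An exchange moves the prediction by at most $\frac{N-1}m(|P_{xi}|+|P_{xj}|)$. Both $(x,i)$ and $(x,j)$ are uniform pairs of distinct points, so the mean of this bound is $2\|P\|_1/m$.

(b) The function $\Delta_C(P)$ is continuous, convex in $P$ and affine in $C$. Both $\mathcal C$ and the set of zero-diagonal matrices with $\|P\|_1\le3K(\mathcal A)$ are compact and convex. By the minimax theorem, it suffices to find a suitable $P$ for each fixed $C$.

Choose unit vectors with $\langle v_x,v_z\rangle=C_{xz}$. Let $\tau=\sqrt{2\ln(1/\epsilon)}>2$ and $\theta=1/(2\tau)$. Let $\phi(t)$ be $\theta t$ clipped to $[-\frac12,\frac12]$. This defines a Gaussian labeling with $b=4\theta/3\le1/3$. Put

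$$\sigma=\mathbf E\phi'(g_x)=\theta\,\mathbf P\{|g_x|<\tau\}\ge0.95\,\theta,\qquad P=\mathbf EJ/\sigma .$$

By (1) and Jensen's inequality,

$$\|P\|_1\le\frac{2b}\sigma K(\mathcal A)\le3K(\mathcal A),\qquad\frac{\sigma^2\|P\|_F^2}m\le\frac{b^2}{N-1}\sum_x\mathbf EV_x\le\bar V\triangleq\frac1N\sum_x\mathbf EV_x.\tag{2}$$

Let $\nu=1-\mathbf E\|\eta\|^2$. Given $w$, the label $y_x$ is independent of $\mathcal A_S(x)$. Therefore $\mathbf EQ(\mathcal A,y)=\nu+\mathbf E\|\eta-f\|^2+\bar V$. Since $I-T$ is a contraction, $\mathbf E\|y-Ty\|^2\le\nu+\mathbf E\|\eta-T\eta\|^2$. The regret assumption thus gives

$$\mathbf E\|\eta-f\|^2+\bar V-\mathbf E\|\eta-T\eta\|^2\le\epsilon.\tag{3}$$

The projections of $\eta_x$ and $f_x$ on the linear functions of $w$ are $\sigma g_x$ and $\sigma(Pg)_x$, respectively. The remainder $\eta_x-\sigma g_x$ is orthogonal to all linear functions, and its second moment is at most

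$$\mathbf E(\eta_x-\theta g_x)^2=\theta^2\,\mathbf E(|g_x|-\tau)_+^2\le\theta^2e^{-\tau^2/2}=\theta^2\epsilon .$$

Consequently,

$$\mathbf E\|\eta-f\|^2\ge\sigma^2\,\mathrm{bias}_C(P),\qquad\mathbf E\|\eta-T\eta\|^2\le\sigma^2\,\mathrm{bias}_C(T)+\theta^2\epsilon .$$

Substituting these bounds and (2) in (3) gives $\sigma^2\Delta_C(P)\le\epsilon(1+\theta^2)$. Hence $\Delta_C(P)\le\epsilon(8\ln(1/\epsilon)+1)/0.95^2\le10\,\epsilon\ln(1/\epsilon)$. $\square$

Let $\kappa(\epsilon)$ be the minimum of $\|P\|_1$ over zero-diagonal matrices with $\Delta(P)\le\epsilon$. This is a convex program that involves no labels. By Theorem 1, the best stability constant among *all* algorithms with regret at most $\epsilon$ lies between $\frac13\kappa(10\,\epsilon\ln(1/\epsilon))$ and $2\kappa(\epsilon)$.

## 5 Weak Stability Lower Bound

We now take $\phi(t)=\tanh(\theta t)$ with $\theta>0$, so that $b=\theta$. This is the logistic model with target $w$. The *advantage* of $\mathcal A$ over random guessing is

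$$a(w)\triangleq\mathbf E[1-2R(\mathcal A,y)\mid w]=\frac1N\sum_x\eta_xf_x .$$

**Theorem 2.** *Take $n$ unit vectors in $\mathbb R^d$ that attain $\rho=\rho(d,n)$, and assign them to the $N$ points as evenly as possible. In the resulting logistic model, every algorithm satisfies*

$$\mathbf E\,a(w)\le\theta^2\left(2\rho\,\mathbf EK(w)+\sqrt{m/n}\right).\tag{4}$$

**Proof:** Let $\psi(t)=e^{t^2/2}\int_t^\infty\phi(s)e^{-s^2/2}ds$. Since $\phi$ is odd, $\psi$ is even. Since $0\le\phi(s)\le\theta s$ for $s\ge0$, we have $0\le\psi\le\theta$. Moreover, $\psi$ is Lipschitz and $t\psi(t)-\psi'(t)=\phi(t)$. For bounded Lipschitz $h$, integrating $\psi(g_x)h(w)$ by parts in the direction $v_x$ gives

$$\mathbf E[\eta_xh(w)]=\mathbf E\big[\psi(g_x)\langle v_x,\nabla h(w)\rangle\big]\le\theta\,\mathbf E|\langle v_x,\nabla h(w)\rangle|.\tag{5}$$

We apply this to $h=f_x$. At most $(N-1)/n$ other points share the vector $v_x$. On these points we use the Cauchy–Schwarz inequality, the second part of (1) and $V_x\le1$. Recalling that $J_{xx}=0$, we obtain

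$$|\langle v_x,\nabla f_x\rangle|=\Big|\sum_zJ_{xz}\langle v_x,v_z\rangle\Big|\le\rho\sum_z|J_{xz}|+\theta\sqrt{m/n}.$$

Averaging over $x$ and using the first part of (1) proves (4). $\square$

The halfspace $\mathrm{sign}\langle w,\cdot\rangle$ has expected error $\mathbf E(1+e^{2\theta|g_x|})^{-1}\le1/(\theta\sqrt{2\pi})$, which is below 1% for $\theta=40$. In contrast, (4) with $n=m^2$ shows that any algorithm with $K(\mathcal A)=o(\sqrt{d/\ln m})$ has expected error at least $1/2-o(1)$ as $m\to\infty$.

The same bound holds in induction. Assign the $n$ vectors independently and uniformly, so that the labeled points are i.i.d. given $w$. The number of other points sharing $v_x$ then has mean $(N-1)/n$, and (4) follows as before by Jensen's inequality.

**Corollary 1.** *For all $d,m\ge1$ and $u\ge2$ the following hold.*

*(a) There is a linear space of dimension at most $d$ for which every algorithm with regret at most $1/10$ satisfies $K(\mathcal A)\,\rho(d,400m)\ge1/30$.*

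*(b) For $0<\epsilon\le1/16$ there is a class of VC dimension at most $d$ for which every algorithm with excess error at most $\epsilon$ satisfies $K(\mathcal A)\,\rho(d,\lceil1024\epsilon^2m\rceil)\ge1/(64\epsilon)$.*

**Proof:** (a) Take $\theta=1$, $n=400m$ and the space of linear functions of $v_x$. Let

$$c=\mathbf E[y_xg_x]=\mathbf E\cosh^{-2}g_x\ge\mathbf Ee^{-g_x^2}=3^{-1/2}.$$

The vector $cg$ belongs to the space, and $\mathbf E\|y-cg\|^2=1-c^2\le2/3$. On the other hand, $\mathbf EQ(\mathcal A,y)\ge1-2\,\mathbf Ea(w)$. By (4), $\frac1{10}\ge\frac13-4\rho K(\mathcal A)-\frac1{10}$, which is the claim.

(b) Take $\theta=4\epsilon$, $n=\lceil1024\epsilon^2m\rceil$ and the class of homogeneous halfspaces. Since $\tanh t\ge t-t^3/3$ for $t\ge0$, the expected advantage of $\mathrm{sign}\,g$ is

$$\mathbf E|\eta_x|\ge\sqrt{2/\pi}\,(\theta-2\theta^3/3)\ge3\epsilon .$$

Hence $\mathbf Ea(w)\ge\epsilon$. By (4), $\epsilon\le32\epsilon^2\rho K(\mathcal A)+\epsilon/2$. $\square$

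These bounds concern the mean or the maximum of $K$ over labelings. In [12] stability is estimated on the data set at hand, so one might hope that the instability is confined to rare targets. The next result excludes this for samples of subquadratic size.

**Theorem 3.** *Suppose that $|\langle v_x,v_z\rangle|\le\rho$ for all $x\ne z$, and that $\sum_xv_xv_x^\top\preceq\Lambda I$. In the logistic model, for every algorithm and every $K_0\ge1$,*

$$\mathbf E\big[a(w)^2\,\mathbf 1\{K(w)\le K_0\}\big]\le\theta^2\left(4\rho K_0+6\Lambda\sqrt{\ln(3m)/N}\right).$$

**Proof:** For a function $G$ of the labels, write $\bar G(w)=\mathbf E[G\mid w]$. The derivative of $\bar G$ along a unit vector $e$ is $\theta\,\mathbf E[GX\mid w]$, where $X=\sum_z(y_z-\eta_z)\langle v_z,e\rangle$. Since $\mathbf E[X^2\mid w]\le\Lambda$, we get $|\nabla a|\le\theta\sqrt\Lambda$.

If $0<G\le1$, then Jensen's inequality and Hoeffding's lemma give

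$$\exp\big(t\,\mathbf E[GX\mid w]/\bar G\big)\le\mathbf E[Ge^{tX}\mid w]/\bar G\le e^{t^2\Lambda/2}/\bar G .$$

Optimizing over $t$ yields $|\nabla\ln\bar G|\le\theta\sqrt{2\Lambda\ln(1/\bar G)}$. We apply this to $G=(K_0+K(\mathcal A,y))/(K_0+2m)$, which lies in $[1/(3m),1]$. It follows that the function

$$\chi(w)=\frac{a(w)K_0}{K_0+K(w)}$$

satisfies $|\nabla\chi|\le3\theta\sqrt{\Lambda\ln(3m)}$. Now use (5) with $h=\chi f_x$ and average over $x$. Since $\frac1N\sum_x|\langle v_x,\nabla\chi\rangle|\le\sqrt{\Lambda/N}\,|\nabla\chi|$ and $|\chi|K(w)\le K_0$, we obtain from (1) that

$$\mathbf E[\chi a]\le\theta\,\mathbf E\Big[\rho\,|\chi|\,\|J\|_1+\sqrt{\Lambda/N}\,|\nabla\chi|\Big]\le\theta^2\Big(2\rho K_0+3\Lambda\sqrt{\ln(3m)/N}\Big).$$

Finally, $\chi a\ge\frac12a^2\,\mathbf 1\{K(w)\le K_0\}$. $\square$

For $N\ge d$, normalized random sign vectors have $\rho=O(\sqrt{(\ln N)/d})$ and $\Lambda=O(N/d)$. Fix $\theta$, and let $N=o(d^2/\ln d)$ and $K_0=o(\sqrt{d/\ln d})$. Then, for all but a vanishing fraction of the targets, either $K(w)>K_0$ or the advantage is $o(1)$.

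Some restriction on $N$ is to be expected here. With enough labels, rounding an estimate of $w$ as in replicable learning [18] concentrates the instability on the few targets near a rounding boundary.

## 6 Nearly Optimal Stable Algorithms

In this section we show that the lower bounds of Corollary 1 are nearly attained. In Sec. 6.1 we construct matrices that reproduce a given linear space and have small $\|\cdot\|_1$ norm. In Sec. 6.2 we derive the main theorem, and in Sec. 6.3 we treat classes of finite VC dimension.

### 6.1 Reproducing Matrices

We begin with two known facts, whose proofs we include. The first is a weak form of Macaulay's bound on Hilbert functions. For a finite family $(v_x)_{x\in B}$ in $\mathbb R^d$, let $h_B(r)$ be the dimension of the space of vectors $(p(v_x))_{x\in B}$, where $p$ ranges over the homogeneous polynomials of degree $r$. Equivalently, $h_B(r)$ is the dimension of the span of the tensors $v_x^{\otimes r}$.

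**Lemma 3.** *For every $r\ge1$, $\ r\,h_B(r)\le(d+r-1)\,h_B(r-1)$.*

**Proof:** Order the monomials of each degree lexicographically. Call a monomial *essential* if its restriction to $B$ is not a linear combination of the restrictions of earlier monomials of the same degree. There are exactly $h_B(r)$ essential monomials of degree $r$.

Multiplication by a variable preserves the order, so it maps inessential monomials to inessential ones. Thus, if $t^\mu$ is essential and $\mu_l>0$, then $t^\mu/t_l$ is essential. Summing over the essential exponents $\mu$ of degree $r$ and $\mu'$ of degree $r-1$, we get

$$r\,h_B(r)=\sum_\mu\sum_{l=1}^d\mu_l\le\sum_{\mu'}\sum_{l=1}^d(\mu'_l+1)=(d+r-1)\,h_B(r-1).\qquad\square$$

**Lemma 4 (Forster Decomposition, [10, 15]).** *Let $(\xi_x)_{x\in X}$ be a finite nonempty family of nonzero vectors in a Euclidean space of dimension $M$. There is a set $B\subseteq X$ whose vectors span a space $U$ of dimension $k\ge1$, with $|B|/k\ge|X|/M$, and an invertible linear map $A:U\to U$, such that the unit vectors $q_x=A\xi_x/|A\xi_x|$ satisfy $\sum_{x\in B}q_xq_x^\top=\frac{|B|}kI_U$.*

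**Proof:** Among the nonzero subspaces that maximize the ratio of the number of vectors contained to the dimension, choose $U$ of least dimension. Let $B$ index the vectors in $U$. These vectors span $U$, and $|B|/k\ge|X|/M$. Every subspace of $U$ of dimension $0<j<k$ contains fewer than $j|B|/k$ of them.

We claim that $\Phi(A)=\sum_{x\in B}\ln|A\xi_x|$ attains its minimum on $\{\det A=1\}$. Consider a sequence of such maps whose norms tend to infinity, with singular values $\sigma_1\ge\dots\ge\sigma_k$. Along a subsequence, the right singular vectors converge to an orthonormal basis. Let $n_j$ count the vectors whose first nonzero coordinate in this basis is the $j$th. Since $\sum_j\ln\sigma_j=0$,

$$\Phi(A)\ge\sum_jn_j\ln\sigma_j-O(1)=\sum_{j<k}\Big(n_1+\dots+n_j-\frac{j|B|}k\Big)\ln\frac{\sigma_j}{\sigma_{j+1}}-O(1).$$

The coefficients are positive by the choice of $U$, and $\sigma_1/\sigma_k\to\infty$. Hence $\Phi\to\infty$ along the subsequence, which proves the claim.

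At a minimizer, differentiating $\Phi(e^{tH}A)$ at $t=0$ gives $\sum_xq_x^\top Hq_x=0$ for every symmetric $H$ of trace zero. So $\sum_xq_xq_x^\top$ is a multiple of $I_U$, and its trace is $|B|$. $\square$

The next lemma is the main step of the construction.

**Lemma 5.** *Let $\mathcal F\subseteq\mathbb R^N$ be a linear space of dimension at most $d$, let $r\ge1$ be an integer and let $\alpha\in(0,1)$. There are a set $Z$ of at most $\alpha N$ points and a smoother $L$, whose rows in $Z$ vanish, such that $(Le)_x=e_x$ for all $e\in\mathcal F$ and $x\notin Z$, and*

$$\|L\|_1\le\sqrt{\frac{d+r-1}r},\qquad\mathrm{tr}\,L\le\frac1\alpha\binom{d+r-1}r .$$

**Proof:** Choose $v_x\in\mathbb R^d$, not necessarily of unit length, such that $\mathcal F$ consists of the linear functions of $v_x$. Points with $v_x=0$ receive zero rows and columns, and the reproducing property is trivial for them.

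For the other points let $\xi_x=v_x^{\otimes(r-1)}$. These vectors are nonzero and lie in a space of dimension $M=\binom{d+r-2}{r-1}$. As long as more than $\alpha N$ of these points remain, apply Lemma 4 to them and remove the resulting block $B$. Let $Z$ be the set of points left at the end. Each block satisfies

$$h_B(r-1)\le\frac{M|B|}{\alpha N}.\tag{6}$$

The matrix $L$ will be block diagonal. Fix a block $B$, with its map $A$ and unit vectors $q_x$, and let $G_{xz}=\langle q_x,q_z\rangle$. Let $W\subseteq\mathbb R^B$ be the space of vectors $\big(p(v_z)/|A\xi_z|\big)_{z\in B}$, where $p$ is a homogeneous polynomial of degree $r$. Its dimension is $h_B(r)$. Let $\Pi$ be the orthogonal projection on $W$. The block of $L$ is the entrywise product

$$L_B\triangleq G\circ\Pi .$$

Since $G$ has unit diagonal, $I-L_B=G\circ(I-\Pi)$. The Schur product theorem therefore gives $0\preceq L_B\preceq I$.

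For $e\in\mathcal F$ and $x\in B$, the product $\langle q_x,A\xi_z\rangle\,e_z$ is a homogeneous polynomial of degree $r$ in $v_z$. Hence the vector $(G_{xz}e_z)_{z\in B}$ belongs to $W$ and is fixed by $\Pi$. Reading off its $x$th coordinate, we get

$$(Le)_x=\sum_{z\in B}\Pi_{xz}G_{xz}e_z=G_{xx}e_x=e_x .$$

By Lemma 4, $\|G\|_F^2=|B|^2/h_B(r-1)$, while $\|\Pi\|_F^2=h_B(r)$. By the Cauchy–Schwarz inequality and Lemma 3,

$$\sum_{x,z\in B}|L_{xz}|\le|B|\sqrt{\frac{h_B(r)}{h_B(r-1)}}\le|B|\sqrt{\frac{d+r-1}r}.$$

Summing over the blocks bounds $\|L\|_1$. Finally, $\mathrm{tr}\,L_B=h_B(r)$. By Lemma 3 and (6), these traces sum to at most $\frac{d+r-1}r\cdot\frac M\alpha=\frac1\alpha\binom{d+r-1}r$. $\square$

### 6.2 Stable Least Squares

For $r=1$ the matrix of Lemma 5 is the usual least squares projection. Increasing $r$ improves the stability bound at the cost of more degrees of freedom.

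**Theorem 4.** *Let $\mathcal F\subseteq\mathbb R^N$ be any linear space of dimension at most $d$, let $r\ge1$ be an integer and let $\epsilon\in(0,1)$. If $m\ge128\,\epsilon^{-3}\binom{d+r-1}r$, then some linear algorithm has regret at most $\epsilon$ with respect to $\mathcal F$ and stability constant at most $2\sqrt{1+(d-1)/r}$.*

**Proof:** Let $T$ be the projection on $\mathcal F$. Take $L$ from Lemma 5 with $\alpha=\epsilon/2$, and let $P$ be $L$ with its diagonal set to zero. The stability bound follows from Theorem 1(a).

Let $g\in\mathbb R^N$. Outside $Z$ the vector $g-Lg$ coincides with $(I-L)(g-Tg)$, and on $Z$ it coincides with $g$. Therefore $\mathrm{bias}_C(L)\le\mathrm{bias}_C(T)+\alpha$ for every $C\in\mathcal C$. Also, $\mathrm{bias}_C(L)\le1$.

Put $t=\mathrm{tr}\,L/m\le\epsilon^2/64$. Since $L$ is a smoother, $\|L\|_F^2\le\mathrm{tr}\,L$. Hence $\|P\|_F^2/m\le t$ and $\frac1N\sum_xL_{xx}^2\le t$. By the triangle inequality, $\sqrt{\mathrm{bias}_C(P)}\le\sqrt{\mathrm{bias}_C(L)}+\sqrt t$. Altogether,

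$$\Delta(P)\le\alpha+2\sqrt t+2t\le\epsilon,$$

and Theorem 1(a) bounds the regret. $\square$

Let $m^*(d,K)$ be the least $m$ such that, for every $u\ge2$ and every linear space of dimension at most $d$, some algorithm has regret at most $1/10$ and stability constant at most $K$. We can now state the main result.

**Theorem 5.** *For $3\le K\le\sqrt d$,*

$$\frac1{400}\exp\Big(\frac d{3600K^2}\Big)\ \le\ m^*(d,K)\ \le\ 128000\,\exp\Big(\frac{18\,d\ln K}{K^2}\Big).$$

*Moreover, for $K=K(d)$ in this range, $m^*(d,K)$ is bounded by a polynomial in $d$ if and only if $K=\Omega(\sqrt d)$.*

**Proof:** By Corollary 1(a) and Lemma 1, $\frac1{30K}\le2\sqrt{\ln(400m^*)/d}$. This is the lower bound.

For the upper bound, apply Theorem 4 with $\epsilon=1/10$ and $r=\lceil8d/K^2\rceil$. Then $r\le9d/K^2\le d$, and the stability constant is at most $2\sqrt{1+K^2/8}\le K$. The bound follows from

$$\binom{d+r-1}r\le\Big(\frac{2ed}r\Big)^r\le K^{2r}.$$

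The upper bound is polynomial when $K=\Omega(\sqrt d)$. Conversely, suppose that $m^*\le d^s$ for an integer $s$, and that $d\ge16$. Then $400m^*\le(d/4)^{2s+5}$. Corollary 1(a) and the second part of Lemma 1 give $K\ge\sqrt d/(60(2s+5))$. $\square$

In particular, weak stability $O(1/m)$ with a fixed constant $K\ge3$ costs $e^{\Theta(d)}$ labels.

At constant regret, the upper bound does not depend on averaging over exchanges. In the proof of Theorem 4, fix $\gamma\in(0,1)$ and set to zero the columns of $P$ whose absolute sum exceeds $\|P\|_1/\gamma$. There are at most $\gamma N$ of them and $P$ has operator norm at most one, so the regret bound grows by $O(\sqrt\gamma)$. Then *every* exchange, on every split and every labeling, moves the predictions by at most $2\|P\|_1/(\gamma m)$ on average over the full sample.

### 6.3 Classes of Finite VC Dimension

For classification, the lower bound shows that bagging is optimal at all polynomial sample sizes.

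**Theorem 6.** *There is an absolute constant $c_0$ with the following property. Let $0<\epsilon\le1/16$ and $k=\lceil c_0d/\epsilon^2\rceil$.*

*(a) If $m\ge2k$, then every class of VC dimension at most $d$ has an algorithm with excess error at most $\epsilon$ and $K(\mathcal A)\le4\sqrt k$.*

*(b) If $d\ge16$ and $m\le d^s/\epsilon^2$ for an integer $s\ge1$, then for some class of VC dimension at most $d$, every algorithm with excess error at most $\epsilon$ has*

$$K(\mathcal A)\ge\frac{\sqrt d}{128(2s+5)\,\epsilon}.$$

**Proof:** (a) For a $k$-subset $S'$, let $h^{S'}$ minimize the empirical error on $S'$, with a fixed rule for ties. Let $\mathcal A_S(x)$ be the average of $h^{S'}_x$ over all $k$-subsets $S'\subseteq S$.

Let $\Gamma$ be the largest deviation, over the class, between the error on $S'$ and the error on the full sample. Since $k\le N/2$, the errors outside $S'$ also deviate from the full sample errors by at most $\Gamma$. Marginally, $S'$ is uniform and the test point is uniform outside $S'$. So the excess error is at most $3\,\mathbf E\Gamma$. The standard bound $\mathbf E\Gamma=O(\sqrt{d/k})$ for i.i.d. samples [8, Chapters 3–4] holds also without replacement, by Hoeffding's convexity argument [17]. This fixes $c_0$.

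For stability we follow [22]. Given $S$ and $x$,

$$\mathcal A_S(x)-\mathcal A_{S\setminus\{i\}}(x)=\frac m{m-k}\,\mathrm{Cov}\big(h^{S'}_x,\mathbf 1\{i\in S'\}\big).$$

The covariance matrix of the $m$ indicators has largest eigenvalue $\frac{k(m-k)}{m(m-1)}$. Since $|h^{S'}_x|=1$, this number bounds the sum over $i$ of the squared covariances above. The mean square of the left hand side is therefore at most $\frac k{(m-k)(m-1)}\le4k/m^2$. An exchange is a deletion followed by an insertion, and $(S^{ij},j,x)$ has the same law as $(S,i,x)$. Thus $K(\mathcal A)\le4\sqrt k$.

(b) We have $\lceil1024\epsilon^2m\rceil\le1024\,d^s\le(d/4)^{2s+5}$. Apply Corollary 1(b) and Lemma 1. $\square$

## 7 Concluding Remarks

We have shown that the square root of the dimension is the threshold for weak stability. A constant of order $\sqrt d$ is available at the usual sample size. In the worst case, any constant of smaller order requires superpolynomially many labels, and a bounded constant requires exponentially many. Under the squared loss, linear algorithms are nearly optimal on every full sample, and one of them can be found from the unlabeled data by convex programming.

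Two gaps remain. The first is the factor $\ln K$ in the exponent of Theorem 5. The same factor separates the random construction of nearly orthogonal vectors from the upper bound on their number in [1]. By Corollary 1(a), removing it from our upper bound would also remove it from that one.

The second concerns the 0/1 error at superpolynomial sample sizes, where our bounds on $K$ differ by a factor $O(\sqrt{\ln m})$. Lemma 5 relies on linear structure, and we do not know whether additional labels buy stability at the same rate for every VC class.
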